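\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bX}{\mathbf{X}}
\newcommand{\APS}{\mathsf{APS}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\soc}{\mathrm{sc}}

\title{A One-Rule Proof that Weighted PROPX Allocations\\ Exist for Additive Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the division of $m$ indivisible chores among $n$ agents with additive costs and arbitrary shares.
Li, Li and Wu proved that an allocation satisfying weighted \emph{proportionality up to any item} (PROPX) can always be computed in polynomial time.
We prove their theorem by repeating one rule: take any chore that is unallocated or violates weighted PROPX, and give it to the agent who finds it cheapest among those within their shares.
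The rule can be applied at most $mn$ times.
The proof keeps the counting inequality of the earlier proofs, but needs no sorting, no reduction to identical orderings, no selection of minimal bundles and no recursion on smaller instances.
We also recover the accompanying 2-approximation of the AnyPrice share and, for normalized costs, the asymptotically tight bounds on the price of fairness.
\end{abstract}

\section{Introduction}

When a group divides unpleasant tasks, a basic demand is that nobody carries more than her share of the total burden.
This is \emph{proportionality} \cite{Steinhaus}, and a single indivisible chore can already make it infeasible.
\emph{Proportionality up to any item} (PROPX) lets an agent exceed her share, provided that dropping any one of her chores brings her back within it.
In the weighted version (WPROPX) the shares may differ.

The main theorem of Li, Li and Wu \cite[Theorem 4.1]{LLW} is that, for additive costs, a WPROPX allocation always exists and can be found in polynomial time.
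We know of two routes to it.
The proof in \cite{LLW} passes to an instance in which all agents rank the chores identically.
It runs the greedy \emph{bid-and-take} algorithm there, and translates the outcome back by a picking sequence.
The other route, the simplest we know, goes back to Moulin \cite{Moulin}; see Aziz et al.\ \cite{ALMWZ} for the weighted setting.
It computes a cheapest allocation, selects a minimal overloading bundle for one agent, removes that agent, and starts again on what is left.

Both routes work to arrange that a chore, once committed to an agent, can stay with her.
Our observation is that this work can be omitted.
Chores may be handed out in any order, and a chore that later causes a violation is handed out again by the same rule.

\subsection{Main Results}

Call an agent \emph{active} if her current cost is within her share.
Call a chore \emph{loose} if nobody holds it, or if its holder would exceed her share even without it.
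An allocation is complete and WPROPX exactly when no chore is loose.
Our \emph{take-and-pass} algorithm gives loose chores to their cheapest active agents until none is left.
Fairness is thus the stopping condition, and we only have to check that the algorithm neither gets stuck nor runs for long.
This is done in Theorem~\ref{thm:main}, which uses no outside result.

\medskip
\noindent\textbf{Result 1} (Existence and Computation)\textbf{.}
\emph{For nonnegative additive costs, normalized to total $1$ for each agent, and arbitrary shares, take-and-pass returns a WPROPX allocation after at most $mn$ steps, in whatever order the loose chores are chosen. Its social cost is at most $1$.}
\medskip

Normalization does not affect WPROPX, so this is the theorem of \cite{LLW} in full, with zero costs and zero shares allowed.
Li, Li and Wu state further guarantees alongside it in their Result~1.2, on the AnyPrice share (APS) and the price of fairness (PoF).
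In Theorems~\ref{thm:aps} and~\ref{thm:pof} we check, following their arguments, that take-and-pass has these guarantees too.

\medskip
\noindent\textbf{Result 2} (APS and PoF)\textbf{.}
\emph{Under the same assumptions, take-and-pass run on the agents of positive share returns a 2-approximate APS allocation. Its social cost is within a factor $n$ of the optimum for equal shares, and within a factor $m$ if all agents rank the chores identically. Both factors are asymptotically tight for WPROPX allocations. With unequal shares and different rankings, the PoF is unbounded.}
\medskip

Our contribution is the algorithm and proof behind Result~1.
We do not treat the separate results of \cite{LLW} on envy-freeness, maximin shares and ordinal information.

\subsection{Other Related Works}

The rule ``cheapest active agent'' is that of bid-and-take, and Inequality~\eqref{eq:count} below is the counting argument of \cite[Claim 4.1 and Lemma 6.1]{LLW}.
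Moulin's procedure rests on the same comparison of costs.
Revocable assignments, with the running time bounded because no rejected pair is tried again, come from the deferred acceptance algorithm of Gale and Shapley \cite{GS}; here the chores act as proposers.
Adding items greedily and removing those that violate an ``up to any item'' condition has also been used for equitability \cite{BBPP}.
The reduction to identical orderings, which we avoid, goes back to Bouveret and Lema\^itre \cite{BL}.

Several natural variants of the theorem are false.
PROPX can be infeasible for goods \cite{AMS}.
For additive chores, envy-freeness up to any item can be infeasible \cite{HT}, and WPROPX can conflict with Pareto optimality even when all costs are positive \cite{AL}.
The AnyPrice share is due to Babaioff, Ezra and Feige \cite{BEF}.
When WPROPX is not required, it can be approximated for chores within a factor smaller than $2$ \cite{FH}.

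\section{Model and Solution Concepts}

Let $N$ be a set of $n$ agents and $M$ a set of $m$ chores.
Agent $i$ has a cost $c_{ie}\ge 0$ for each chore $e$, and $c_i(S)=\sum_{e\in S}c_{ie}$ for $S\subseteq M$.
She also has a share $s_i\ge 0$, where $\sum_{i\in N}s_i=1$.
A \emph{partial allocation} $\bX=(X_1,\ldots,X_n)$ consists of disjoint subsets of $M$.
It is an \emph{allocation} if they cover $M$.

\begin{definition}[WPROPX]
An allocation $\bX$ is WPROPX if $c_i(X_i\setminus\{e\})\le s_i\cdot c_i(M)$ for all $i\in N$ and all $e\in X_i$.
\end{definition}

If $c_i(M)=0$ for some $i$, then giving every chore to $i$ is WPROPX.
Otherwise we may rescale each cost function without changing the condition.
From now on we therefore assume, as in \cite{LLW}, that $c_i(M)=1$ for all $i\in N$.

The \emph{social cost} of $\bX$ is $\soc(\bX)=\sum_{i\in N}c_i(X_i)$, and its minimum over all allocations is $\opt=\sum_{e\in M}\min_{i\in N}c_{ie}$.
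An instance is \emph{unweighted} if every share is $1/n$.
It has \emph{identical ordering} (IDO) if the chores can be numbered so that $c_{i1}\ge\cdots\ge c_{im}$ for every $i$.

\section{Computing Weighted PROPX Allocations}

\subsection{Take-and-Pass Algorithm}

\begin{definition}[Active Agents and Loose Chores]
In a partial allocation $\bX$, agent $i$ is \emph{active} if $c_i(X_i)\le s_i$.
Chore $e$ is \emph{loose} if it is unallocated, or if $e\in X_i$ and $c_i(X_i\setminus\{e\})>s_i$ for some $i$.
\end{definition}

\begin{algorithm}[ht]
\caption{\textsf{The Take-and-Pass Algorithm}}\label{alg:main}
\DontPrintSemicolon
Start with all bundles empty.\;
\While{some chore $e$ is loose}{
Move $e$ to an active agent $k$ with the smallest $c_{ke}$.\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
For any shares and any normalized additive costs, every run of Algorithm~\ref{alg:main} ends after at most $mn$ steps with a WPROPX allocation $\bX$ such that $\soc(\bX)\le 1$.
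In particular, a WPROPX allocation can be computed in polynomial time.
\end{theorem}

\begin{proof}
By the definition of a loose chore, an agent who loses a chore is inactive both before and after the loss.
Hence \emph{an inactive agent never becomes active again}.

We first show that there is always an active agent to receive the next chore.
At the start everyone is active.
Consider the moment just after a step, and let $k$ be its recipient.
She was active at the beginning of this step, and hence of every earlier step.
So each allocated chore costs its holder at most what it costs $k$, and
\begin{equation}\label{eq:count}
\sum_{i\in N}c_i(X_i)\;\le\;c_k(M)\;=\;1\;=\;\sum_{i\in N}s_i .
\end{equation}
Thus $c_i(X_i)\le s_i$ for some $i$, as required.

An agent who loses a chore is inactive from then on, so nobody receives the same chore twice.
The algorithm therefore stops within $mn$ steps, each taking $O(m+n)$ additions, subtractions and comparisons.
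At that point no chore is loose, which says that $\bX$ is complete and WPROPX.
Inequality~\eqref{eq:count} gives $\soc(\bX)\le1$.
\end{proof}

For an example, take equal shares and costs $c_1=(0.1,0.6,0.3)$ and $c_2=(0.2,0.7,0.1)$.
Agent~1 takes chores $1$ and $2$.
Chore~$1$ is now loose again, since $0.6>1/2$, and it passes to agent~2.
She also takes chore~$3$, and the algorithm stops.

\subsection{Comparison with Earlier Proofs}

Each earlier procedure is built around a special run of Algorithm~\ref{alg:main}, one in which no chore is ever passed on.
This makes it easy to see which parts of the earlier proofs have been removed.

\paragraph{Bid-and-Take.}
On an IDO instance, choose the chores from the most to the least costly.
Each recipient is active, and the chore she receives is the cheapest in her new bundle, so no allocated chore becomes loose.
This run is bid-and-take.
A general instance has no such common order.
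The proof in \cite{LLW} therefore also builds a sorted instance and converts its solution by a reverse picking sequence.
It then uses a chore-by-chore bijection to show that the conversion preserves WPROPX \cite[Lemma 4.1]{LLW}.
Theorem~\ref{thm:main} needs none of these steps.

\paragraph{Moulin's Procedure.}
In weighted form, this procedure works in rounds.\footnote{We paraphrase the procedure of \cite{Moulin,ALMWZ} from memory, and details may differ from the originals. None of our theorems depends on this description.}
Tentatively give every remaining chore to a remaining agent who finds it cheapest.
If nobody exceeds her share, make this assignment final.
Otherwise one overloaded agent keeps an inclusion-minimal part of her bundle that exceeds her share, and leaves.
The rest of the tentative assignment is discarded and a new round begins.
Choosing the chores in the order in which they become final gives a run of Algorithm~\ref{alg:main}, since by minimality the leaving agent is active until she receives her last chore.

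The analysis of this procedure is already short, so our gain over it is smaller than over \cite{LLW}.
It treats two kinds of round and checks that the selected bundles are fair.
It also carries through the rounds the hypothesis that each remaining agent's cost for the remaining chores is at most the sum of the remaining shares.
Our proof keeps the cost comparison behind that hypothesis, as Inequality~\eqref{eq:count}.
The rounds, the case distinction, the bundle selection and the residual instances are replaced by the remark that nobody receives a chore twice.
In exchange, our bound on the number of assignments is $mn$, whereas the special runs make $m$.

\subsection{AnyPrice Share Fair Allocation}

From here on, agents of share zero receive the empty bundle and are left out of the run.
The other shares still sum to $1$, so the conclusions of Theorem~\ref{thm:main} continue to hold.

\begin{definition}[AnyPrice Share \cite{BEF,LLW}]
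With $r$ ranging over the probability vectors on $M$, let
\[
\APS_i=\max_{r}\ \min\Big\{c_i(S) : S\subseteq M,\ \sum_{e\in S}r_e\ge s_i\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:aps}
When run on the agents of positive share, Algorithm~\ref{alg:main} returns an allocation with $c_i(X_i)\le 2\cdot\APS_i$ for all $i\in N$.
\end{theorem}

\begin{proof}
We may assume that $X_i$ contains a chore $e$, so $s_i>0$.
The choice $r=(c_{if})_{f\in M}$ shows that $\APS_i\ge s_i$, and the choice $r_e=1$ shows that $\APS_i\ge c_{ie}$.
By WPROPX, $c_i(X_i)\le s_i+c_{ie}\le 2\cdot\APS_i$.
\end{proof}

\section{Price of Fairness}

The \emph{price of fairness} of a class of normalized instances is the supremum, over the class, of the least social cost of a WPROPX allocation divided by $\opt$.
We read $0/0$ as $1$.

\begin{lemma}\label{lem:upper}
The output of Algorithm~\ref{alg:main} satisfies $\soc(\bX)\le n\cdot\opt$ on unweighted instances, and $\soc(\bX)\le m\cdot\opt$ on weighted IDO instances.
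\end{lemma}

\begin{proof}
We know that $\soc(\bX)\le1$.
This settles IDO instances, where $\opt\ge\min_i c_{i1}\ge 1/m$, and unweighted instances with $\opt\ge 1/n$.
Consider an unweighted instance with $\opt<1/n$.
As long as everyone is active, each chore goes to an agent who finds it cheapest in all of $N$.
Every bundle then costs at most $\opt<1/n$, so everyone stays active.
Hence $\soc(\bX)=\opt$.
\end{proof}

\begin{theorem}\label{thm:pof}
The price of fairness is $\Theta(n)$ for unweighted instances with $n$ agents, and $\Theta(m)$ for weighted IDO instances with $m$ chores.
Algorithm~\ref{alg:main} attains both bounds.
For general weighted instances it is unbounded, even with two agents and three chores.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} gives the upper bounds.
For the lower bounds we merge the two examples of \cite[Theorem 6.2]{LLW}.
Let $n\ge2$, $m\ge3$ and $0<s_1<\epsilon\le 1/3$, and take the following costs.
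\begin{center}
\begin{tabular}{c|ccc}
Agent & chore $1$ & chore $2$ & each other chore\\ \hline
$1$ & $\epsilon$ & $\epsilon$ & $(1-2\epsilon)/(m-2)$\\
$2,\ldots,n$ & $1/2$ & $1/2$ & $0$
\end{tabular}
\end{center}
Here $\opt=2\epsilon$.
Since $\epsilon>s_1$, a WPROPX allocation cannot give both chores $1$ and $2$ to agent~1.
Its social cost is thus at least $1/2$, and the ratio is at least $1/(4\epsilon)$.

For $\epsilon=1/m$ the instance is IDO and the ratio is at least $m/4$.
If moreover $n\ge4$ and $m=n-1$, then equal shares satisfy $s_1<\epsilon$, and the ratio is at least $(n-1)/4$.
Finally, take $n=2$, $m=3$ and $s_1=\epsilon/2$, and let $\epsilon$ tend to $0$.
\end{proof}

Working on the original instance matters for the factor $n$, because the reduction to IDO instances does not preserve $\opt$.
Take equal shares, $0<\epsilon<1/10$, and
\[
c_1=(1-4\epsilon,\ 2\epsilon,\ 2\epsilon),\qquad
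c_2=\Big(\epsilon,\ \frac{1-\epsilon}{2},\ \frac{1-\epsilon}{2}\Big).
\]
On the sorted instance, bid-and-take gives the first and third chores to agent~2.
The conversion back preserves bundle sizes, and any two chores cost her more than $1/2$.
Take-and-pass instead has social cost $\opt=5\epsilon$.

\section{Conclusion}

For additive chores, the existence and efficient computation of WPROPX allocations follow from two facts about one rule.
An overloaded agent stays overloaded, and the agents cannot all be overloaded at once.
Neither fact depends on the order in which the chores are handled.
It would be interesting to know whether this freedom can be used to secure further guarantees, such as an approximation of APS better than $2$ together with WPROPX.

\end{document}
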